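\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lam}{\bm{\lambda}}
\newcommand{\one}{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\radv}{\rho_{\mathrm{adv}}}
\newcommand{\rstoc}{\rho_{\mathrm{stoc}}}

\title{Tight Multiplier Bounds for Dual Gradient Descent\\ With General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual gradient descent is a standard algorithm for \emph{online resource allocation}. \citet{CSCM} extend its best-of-both-worlds guarantees from budgets to general long-term constraints. Their main lemma states that, with $M$ constraints and Slater's parameter $\rho$, the $\ell_1$-norm of the Lagrangian multipliers stays below $14M/\rho$. A later argument gives $\mathcal O(\sqrt M/\rho)$ for adversarial inputs.

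We determine the worst case up to absolute constants, for $\rho\le 1/3$, their learning rate, and all sufficiently long horizons. With adversarial inputs it is $\Theta(M^{\theta}/\rho)$, where $\theta\in(0,1/2)$ depends on the margin through
\[
\theta=\frac{b}{1+b},\qquad \Big(1+\frac{1-\rho}{b}\Big)^{b}=\frac{2}{1+\rho}.
\]
The same exponent governs the total constraint violation of the algorithm. The polynomial growth needs both general constraints and adversarial inputs: the answer is $\Theta(\log(2M)/\rho)$ with budgets only, and $\Theta(1/\rho)$ with high probability under i.i.d.\ inputs. We also show that weak adaptivity on bounded sets does not suffice to control the multipliers. Per-coordinate AdaGrad has this property, yet it suffers \emph{linear} violation on instances with $40$ general constraints and a small constant margin.
\end{abstract}

\tableofcontents

\section{Introduction}

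In \emph{online resource allocation} (ORA), an agent serves $T$ requests one at a time. It sees the rewards and costs of all actions for the current request, and it must respect constraints that couple the rounds. \emph{Dual gradient descent} keeps one Lagrangian multiplier per constraint, plays the action that maximizes the Lagrangian, and moves each multiplier in proportion to the cost just incurred. With budget constraints, this method performs well under both stochastic and adversarial inputs \citep{BLM}.

\citet{CSCM} show that the same algorithm handles \emph{general} constraints, whose costs have either sign. The obstacle they identify is \emph{cross-constraint compensation}: even when the multipliers are large, the best action may violate one constraint because it satisfies another by a wide margin. Their main technical result (Lemma~4.2) is that the multipliers nevertheless obey $\|\lam_t\|_1\le 14M/\rho$, where $M$ is the number of constraints and $\rho$ is the Slater's parameter. They derive it from the \emph{weak adaptivity} of gradient descent, that is, its small regret on every interval. For the related model of replenishable budgets, \citet{CSM} later obtained a bound of order $\sqrt M/\rho$, by a proof that also applies to adversarial ORA with general constraints.

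This norm has a direct meaning. If $\eta$ is the learning rate, then $\lambda_{t+1,i}/\eta$ is the largest violation of constraint $i$ over a window of rounds ending at $t$. Hence $\|\lam_t\|_1/\eta$ is the total outstanding violation, or the total backlog in the language of queueing. For a fixed stochastic instance, optimal multipliers have norm at most $1/\rho$, so one might expect the dependence on $M$ to come from the proofs alone. We show that it does not, and we find its exact order.

\subsection{Original Contributions}

Table~\ref{tab} summarizes our bounds on the multipliers.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Inputs & Constraints & Earlier upper bound & Worst case\\
\midrule
adversarial & general & $\mathcal O(\sqrt M/\rho)$ & $\Theta(M^{\theta}/\rho)$, Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
adversarial & budgets only & $\mathcal O(\sqrt M/\rho)$ & $\Theta(\log(2M)/\rho)$, Theorem~\ref{thm:budget}\\
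stochastic & general & $14M/\rho$ & $\Theta(1/\rho)$, Theorem~\ref{thm:stoc}\\
\bottomrule
\end{tabular}
\caption{The value of $\max_t\|\lam_t\|_1$ for the algorithm and learning rate of \citet{CSCM}, when $\rho\le1/3$ and $T\ge 7200M^2\rho^{-4}\ln(T^2/\delta)$. Hidden constants are absolute. The last row holds with probability at least $1-\delta$.}
\label{tab}
\end{table}

\begin{itemize}
\item \emph{The exact exponent.} The first row is our main result. The exponent $\theta$ lies strictly between $0$ and $1/2$ for every $\rho\in(0,1)$. The upper and lower bounds match for every learning rate between $1/(\rho^2T)$ and $1/(2M)$. We also compute the exponent when costs are bounded below by $-\sigma$, and it is positive as soon as $\sigma>\rho$.
\item \emph{How many constraints can be violated at once.} For those learning rates and $\rho\le1/2$, the worst-case $k$-th largest violation under adversarial inputs is $\Theta(k^{\theta-1}/(\rho\eta))$, for every $k\le M$ (Corollary~\ref{cor}).
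\item \emph{A limit of weak adaptivity.} If the dual step is replaced by per-coordinate AdaGrad, which is weakly adaptive on bounded sets, the violation can be $\Omega(T)$. The instances are adversarial, with $40$ constraints and a small margin that does not depend on $T$ (Theorem~\ref{thm:ada}).
\end{itemize}

The upper bound uses an explicit potential that depends on a multiplier and on the time remaining. The trajectories along which the potential inequality is tight have the shape of a tent. The lower bound superposes rescaled tents, so that a few large falling multipliers compensate for many small rising ones. Our lower bounds concern the algorithms just named. They do not hold for all ORA algorithms (see Remark~\ref{rem:mult}).

\subsection{Related Works}

With budgets only, \citet{BLM} bound each multiplier separately, which gives an $\ell_1$-bound linear in $M$. Bounding the multipliers through weak adaptivity goes back to \citet{CCK}, for one budget and one return-on-investment constraint, and to \citet{BCC}, for bandits with general constraints. The works closest to ours are \citet{CSCM} and \citet{CSM}. Lemma~4.1 of the latter bounds the $\ell_1$-norm by $4\sqrt M$ divided by the margin, for $\eta\le1/(2M)$, by controlling the Euclidean norm. We use that Euclidean estimate as the initial condition for our potential. Neither work gives a lower bound on the multipliers.

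Up to scaling, dual gradient descent is the drift-plus-penalty method of \citet{Neely}. Under stochastic constraints, \citet{YNW} bound the Euclidean norm of its queues. Our stochastic bound is a drift argument in the style of \citet{Hajek} and \citet{HN}, applied to the distance from a sublevel set of the dual function. For MaxWeight scheduling, \citet{LJA} construct exponentially large queues in a different adversarial network model, and \citet{LTX} study finite-time queue peaks in stochastic networks with slack. Potentials that depend on the remaining time are familiar from boosting and drifting games \citep{Freund,Schapire}, and we borrow that idea.

AdaGrad is due to \citet{DHS} and \citet{MS}. \citet{OP} show that mirror descent with such adaptive steps can fail on unbounded domains when the gradients are arbitrary. In our example the gradients are restricted: they come from a greedy primal player that always has a strictly feasible action.

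\section{Preliminaries}

We use the model of \citet{CSCM}, with $T\ge2$ rounds, $m$ general constraints and $n$ budgets. Let $M:=m+n$, $[a]:=\{1,\dots,a\}$, and $[z]_+:=\max\{z,0\}$. At round $t$ the agent observes $\gamma_t=(f_t,\bm g_t,\bm h_t)$, consisting of a reward $f_t:\mathcal X\to[0,1]$, costs $\bm g_t:\mathcal X\to[-1,1]^m$, and consumptions $\bm h_t:\mathcal X\to[0,1]^n$. It then picks $x_t\in\mathcal X$. All three functions vanish at a void action $\varnothing$. Resource $j$ has a hard budget $\beta_jT$, with $\beta_j\in(0,1]$. The violation of general constraint $i$ is $V_{T,i}:=\sum_{t}g_{t,i}(x_t)$, and $V_T:=\max_iV_{T,i}$. We call $\sum_i[V_{T,i}]_+$ the \emph{total violation}.

\subsection{Lagrangian Formulation}

The unified cost vector is $\tilde{\bm g}_t(x):=(\bm g_t(x),\bm h_t(x)-\bm\beta)\in[-1,1]^M$. For $\lam\in\R^M_{\ge0}$, the Lagrangian is
\[
\mathcal L_t(x,\lam):=f_t(x)-\langle\lam,\tilde{\bm g}_t(x)\rangle .
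\]
We assume that maxima over $\mathcal X$ are attained and are selected measurably. An instance has \emph{compensation at most $\sigma\le 1$} if all unified costs lie in $[-\sigma,1]$. The unrestricted model is $\sigma=1$.

\subsection{Stochastic and Adversarial Settings}

In the stochastic setting, the inputs are i.i.d. The Slater's parameter $\rstoc$ is the largest $\rho$ such that some map $\pi$ from inputs to actions has $\E[\tilde{\bm g}_t(\pi(\gamma_t))]\le-\rho\one$. The regret $R_T$ is the expected reward of the best feasible action sequence in hindsight minus that of the agent.

In the adversarial setting, the input sequence is arbitrary and fixed in advance. The Slater's parameter $\radv$ is the largest $\rho$ such that every round has an action $x_t^\circ$ with $\tilde{\bm g}_t(x_t^\circ)\le-\rho\one$. If $m=0$, then $\radv=\min_j\beta_j$.

\section{Algorithm}

We recall dual gradient descent as stated by \citet[Algorithm~1]{CSCM}. It starts from $\lam_1=\bm0$ and repeats two steps.
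\begin{enumerate}
\item If at least one unit of every budget remains, play $x_t\in\arg\max_x\mathcal L_t(x,\lam_t)$. We call such a round \emph{greedy}. Otherwise, play $\varnothing$.
\item With $\bm c_t:=\tilde{\bm g}_t(x_t)$, set $\lam_{t+1}=[\lam_t+\eta\bm c_t]_+$.
\end{enumerate}
The rounds that are not greedy form a suffix of the horizon, during which no multiplier increases. In a greedy round of an instance with $\radv\ge\rho$, comparing $x_t$ with $x_t^\circ$ gives
\begin{equation}\label{eq:greedy}
\langle\lam_t,\bm c_t+\rho\one\rangle\le1 .
\end{equation}
We call a learning rate \emph{admissible} if
\[
\frac1{\rho^2T}\le\eta\le\frac1{2M}.
\]
The rate of \citet{CSCM} is $\eta^\star:=1/\big(60M\sqrt{2T\ln(T^2/\delta)}\big)$, with $\delta\in(0,1)$. It is admissible as soon as $T\ge7200M^2\rho^{-4}\ln(T^2/\delta)$.

\section{The Size of the Lagrangian Multipliers}\label{sec:size}

In this section, $\lam_t$ denotes the multipliers of dual gradient descent. We first explain where the dependence on $M$ comes from, and then give matching bounds in each regime.

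\subsection{How Compensation Spreads the Multipliers}

\begin{example}
Suppose that $\lambda_{t,1}=L$ is large and that the other $M-1$ multipliers sum to $S$. Besides $\varnothing$, the round offers an action with reward $0$ and costs $-\rho\one$, and an action with reward $1$ and costs $(-1,1,\dots,1)$. The latter is chosen whenever $(1+\rho)S\le(1-\rho)L$, and it increases $\|\lam_t\|_1$ by $(M-2)\eta$. When $M$ is large, $S$ grows to a constant fraction of $L$ before the first multiplier has fallen much. The new multipliers can then compensate for a still larger group of constraints.
\end{example}

Each repetition multiplies the norm by a constant, but it also multiplies the number of constraints in use. The best ratio between the two growth rates is the following exponent.

\begin{definition}[Compensation exponent]
For $0<\rho<\sigma\le1$, let $b$ be the unique positive solution of
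\begin{equation}\label{eq:b}
\Big(1+\frac{\sigma-\rho}{b}\Big)^{b}=\frac{1+\sigma}{1+\rho},
\end{equation}
and let $\theta:=b/(1+b)$. We also write $\Delta:=\sigma-\rho$, $p:=1+b$, and $\kappa:=\Delta/b$, so that $\theta=1-1/p$.
\end{definition}

Lemma~\ref{lem:b} shows that $b$ is well defined and that $b<1-\rho/\sigma$. Thus $0<\theta<1/2$, and $\theta\to0$ as $\sigma\downarrow\rho$. For $\sigma=1$, approximate values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$\rho$ & $\to0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $\to1$\\
\hline
$\theta$ & $\to1/2$ & $0.44$ & $0.35$ & $0.22$ & $0.10$ & $\to0$
\end{tabular}
\end{center}

\subsection{An Upper Bound Below the Square Root}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0<\rho<\sigma\le1$ and $\eta>0$. On every adversarial instance with $\radv\ge\rho$ and compensation at most $\sigma$, for all $t\in[T+1]$ and $k\in[M]$, the $k$ largest entries of $\lam_t$ sum to at most
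\[
\Big(1+\frac{\sigma}{\sigma-\rho}\Big)\frac{1+2\eta M}{\rho}\,k^{\theta}.
\]
In particular, $\|\lam_t\|_1\le6M^\theta/\rho$ when $\sigma=1$, $\rho\le1/2$ and $\eta\le1/(2M)$.
\end{theorem}

The Euclidean argument adds up Inequality~\eqref{eq:greedy} over the rounds with equal weights. We instead use the weight $s^{b-1}$, where $s$ is, up to a shift, the time left until the round of interest. We construct a function $W(y,s)$ such that $\sum_iW(\lambda_i,s)$ grows no faster than the weighted left-hand side of~\eqref{eq:greedy}. This function is at most quadratic in $y$, so the Euclidean bound controls it initially. It is linear in $y$ above the threshold $\kappa s$, so it measures $\ell_1$-mass when $s$ is small. Equation~\eqref{eq:b} is the condition under which its two pieces join smoothly. The proof is in Appendix~\ref{app:upper}.

\subsection{A Matching Lower Bound}\label{sec:lower}

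\begin{theorem}\label{thm:lower}
Let $0<\rho<\sigma\le1$, let $\eta$ be admissible, and let $k\in[M]$. There is an adversarial instance with three actions, $M$ general constraints, no budgets, compensation at most $\sigma$, and $\radv=\rho$, on which $k$ distinct constraints $i$ satisfy
\[
\lambda_{T+1,i}=\eta V_{T,i}\ge\frac{\sigma-\rho}{128\,\rho}\,k^{\theta-1}.
\]
In particular, the choice $k=M$ gives $\|\lam_{T+1}\|_1\ge M^\theta/(256\rho)$ when $\sigma=1$ and $\rho\le1/2$.
\end{theorem}

In the instance, each multiplier but one stays at zero, then rises at full speed, and then falls at full speed. The $j$-th of these \emph{tents} starts when the remaining time is proportional to $j^{-1/p}$. A tent makes the potential inequality an equality, so its contribution to~\eqref{eq:greedy} has weighted integral zero \emph{over time}. By self-similarity, this says that at any fixed time the contributions have integral zero \emph{over $j$}. The falling tents therefore compensate for the rising ones at every moment. The remaining multiplier absorbs the error caused by $j$ being an integer. The proof is in Appendix~\ref{app:lower}.

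\subsection{Budget Constraints and Stochastic Inputs}\label{sec:other}

The polynomial growth disappears if either the general constraints or the adversary is removed.

\begin{theorem}\label{thm:budget}
Let $m=0$ and $\rho=\min_j\beta_j$. For every $\eta>0$, every input sequence, and every $t\in[T+1]$,
\[
\|\lam_t\|_1\le\frac{2(1+2\eta M)(1+\ln M)}{\rho}.
\]
If $\rho\le1/3$ and $\eta$ is admissible, some such instance has $\|\lam_{T+1}\|_1\ge\lfloor\log_2(M+1)\rfloor/(24\rho)$.
\end{theorem}

\begin{theorem}\label{thm:stoc}
Let $\eta>0$ and $\delta\in(0,1)$. In the stochastic setting with $\rstoc\ge\rho>0$, with probability at least $1-\delta$,
\[
\max_{t\in[T+1]}\|\lam_t\|_1\le\frac{2+\eta M^{3/2}\big(3+2\ln(T^2/\delta)\big)}{\rho}.
\]
This is at most $3/\rho$ if $\eta=\eta^\star$ and $T\ge M\ln(T^2/\delta)$. For every admissible $\eta$, some stochastic instance with $\rstoc=\rho$ has $\max_t\|\lam_t\|_1\ge1/(2\rho)$ surely.
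\end{theorem}

With budgets, a falling multiplier gives nothing back, and the mass can only add up across the $\log M$ scales. With stochastic inputs, the algorithm descends on one fixed convex function, whose sublevel sets lie in small $\ell_1$-balls. Both proofs are in Appendix~\ref{app:other}.

\section{Consequences for Constraint Violation}\label{sec:viol}

\subsection{Dual Gradient Descent}

\begin{corollary}\label{cor}
Let $\sigma=1$, $\rho\le1/2$, $n=0$, and let $\eta$ be admissible.
\begin{enumerate}
\item Over adversarial instances with $\radv\ge\rho$, for each $k\in[M]$, the worst-case $k$-th largest violation lies between $k^{\theta-1}/(256\rho\eta)$ and $6k^{\theta-1}/(\rho\eta)$. The worst-case total violation lies between $M^\theta/(256\rho\eta)$ and $6M^\theta/(\rho\eta)$.
\item If $R_T\le R$ on all stochastic instances with $\rstoc\ge\rho$, then the worst-case adversarial $V_T$ is $\Omega(MT/(\rho R))$, and the worst-case total violation is $\Omega(M^{1+\theta}T/(\rho R))$.
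\end{enumerate}
\end{corollary}

For $\eta=\eta^\star$ and adversarial inputs, the case $k=1$ shows that the factor $M^2$ in Theorem~5.1 of \citet{CSCM} can be lowered to $M$ and no further. The second part shows that no admissible tuning removes the polynomial dependence on $M$ from both regret and violation. The proof is in Appendix~\ref{app:viol}.

\subsection{Other Dual Updates}

A natural way to avoid tuning $\eta$ is to give each constraint its own adaptive rate. For constants $\zeta,G_0>0$, \emph{dual AdaGrad} starts from $\lam_1=\bm0$, keeps the primal step, and uses the update
\[
G_{t,i}=G_0+\sum_{r\le t}c_{r,i}^2,\qquad
\lambda_{t+1,i}=\Big[\lambda_{t,i}+\frac{\zeta\,c_{t,i}}{\sqrt{G_{t,i}}}\Big]_+ .
\]
This update is \emph{weakly adaptive on bounded sets}: for fixed $M$ and $D$, on every interval during which the iterates lie in $[0,D]^M$, its regret against that box is $\mathcal O(\sqrt T)$. The proof of Lemma~4.2 of \citet{CSCM} applies its interval regret bound only on intervals of this kind, although it also uses the explicit form of the constant-step update. With budgets only, dual AdaGrad keeps the multipliers bounded. Lemma~\ref{lem:ada} records both facts. With general constraints, the method fails.

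\begin{theorem}\label{thm:ada}
For all $\zeta,G_0>0$ there is a constant $\rho>0$ with the following property. For every sufficiently large $T$, there is an adversarial instance with three actions, $40$ general constraints, no budgets, and $\radv=\rho$, on which dual AdaGrad has
\[
V_T\ge\frac{T}{384}\qquad\text{and}\qquad\max_t\|\lam_t\|_1\ge\frac34\,\zeta\sqrt T .
\]
\end{theorem}

The instance runs in phases of geometrically increasing length. In each phase, one large multiplier falls and compensates for a constraint that has been idle for many phases. That constraint has a small accumulator $G_{t,i}$, so small costs raise its multiplier to twice the previous scale. It then takes over the compensating role. The margin produced by the proof is very small, and we have not optimized it or the number $40$. The proof is in Appendix~\ref{app:viol}.

\begin{remark}\label{rem:mult}
The growth in $M$ can be avoided by a standard multiplicative update \citep{CMS}. Related exponential penalties are used by \citet{FPW}, \citet{SV} and \citet{YLL}. Let $n=0$, $\radv\ge\rho$, $\eta\le1/2$, $\lambda_{1,i}=\eta/M$, and $\lambda_{t+1,i}=\lambda_{t,i}(1+\eta c_{t,i})$. By~\eqref{eq:greedy},
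\[
\|\lam_{t+1}\|_1=\|\lam_t\|_1+\eta\langle\lam_t,\bm c_t\rangle\le(1-\eta\rho)\|\lam_t\|_1+\eta ,
\]
so $\|\lam_t\|_1\le1/\rho$ throughout. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $V_T\le\eta^{-1}\ln(M/(\eta\rho))+\eta T$. The identity above also gives $-\sum_t\langle\lam_t,\bm c_t\rangle\le1$, and this is the quantity to which \citet{CSCM} reduce their regret bounds.
\end{remark}

\section{Discussion and Open Problems}

For admissible learning rates and $\rho\le1/2$, cross-constraint compensation inflates the worst-case multipliers and total violation of dual gradient descent by a factor of order $M^\theta$, relative to a single constraint. With per-coordinate adaptive rates and a small constant margin, the same mechanism can cause linear violation.

Two questions remain open. The first is whether $\theta$ is also the right exponent under bandit feedback, where the primal player satisfies~\eqref{eq:greedy} only on average over intervals and its regret scales with $\|\lam_t\|_1$. The second is to find the smallest number of constraints, and the largest margin, for which dual AdaGrad can suffer linear violation.

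\appendix

\section{Preliminary Results}

\begin{lemma}\label{lem:b}
Equation~\eqref{eq:b} has a unique positive solution, and $\sigma<\kappa<3$. In particular, $0<b<1-\rho/\sigma$.
\end{lemma}
\begin{proof}
The function $q(z):=\ln(1+z)/z$ decreases strictly from $1$ to $0$ on $(0,\infty)$. In terms of $\kappa=\Delta/b$, Equation~\eqref{eq:b} reads
\[
q(\kappa)=\frac1{\sigma-\rho}\int_\rho^\sigma\frac{dz}{1+z}.
\]
The right-hand side is at least $1/2>q(3)$. It is smaller than the average of $1/(1+z)$ over $[0,\sigma]$, which is $q(\sigma)$.
\end{proof}

We work in continuous time, with one round lasting $\eta$ time units. A \emph{path} is a continuous function $\bm y:[0,U]\to\R^M_{\ge0}$ with finitely many linear pieces, $\bm y(0)=\bm0$, and all slopes in $[-\sigma,1]$. Its \emph{load} is
\[
\sum_{i\in[M]}y_i(u)\big(\dot y_i(u)+\rho\big).
\]
Statements about derivatives are meant outside finitely many times $u$. The next two lemmas pass between runs of the algorithm and paths of small load. Neither takes a limit in $\eta$.

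\begin{lemma}\label{lem:topath}
Let $\radv\ge\rho$, let the compensation be at most $\sigma$, and put $F:=1+2\eta M$. If all rounds before $t$ are greedy, there is a path ending at $\lam_t$ whose load is at most $F$ and which satisfies $\|\bm y(u)\|_2\le F/\rho$ throughout. If $m=0$, it also satisfies $\sum_iy_i[\dot y_i+\rho]_+\le F$.
\end{lemma}
\begin{proof}
For $r<t$ and $u\in[(r-1)\eta,r\eta]$, set $\bm y(u):=[\lam_r+(u-(r-1)\eta)\bm c_r]_+$. This is a path ending at $\lam_t$. On that interval $|y_i-\lambda_{r,i}|\le\eta$, and $\dot y_i=c_{r,i}$ whenever $y_i>0$. Hence
\[
y_i(\dot y_i+\rho)=y_i(c_{r,i}+\rho)\le\lambda_{r,i}(c_{r,i}+\rho)+2\eta ,
\]
and~\eqref{eq:greedy} bounds the load by $F$. It follows that $\frac{d}{du}\frac12\|\bm y\|_2^2\le F-\rho\|\bm y\|_1\le F-\rho\|\bm y\|_2$, so $\|\bm y\|_2$ never exceeds $F/\rho$.

If $m=0$, comparing $x_r$ with $\varnothing$ gives $\langle\lam_r,\bm h_r(x_r)\rangle\le1$. Since $\beta_i\ge\rho$, we have $[c_{r,i}+\rho]_+\le h_{r,i}(x_r)$. Therefore $\sum_iy_i[\dot y_i+\rho]_+\le1+\eta M$.
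\end{proof}

Given $\bm w_1,\dots,\bm w_T\in[-\sigma,1]^M$ with $\bm w_1\ge\bm0$, their \emph{three-action instance} has no budgets and offers at round $t$:
\begin{itemize}
\item the void action;
\item a \emph{safe} action, with reward $0$ and costs $-\rho\one$;
\item a \emph{target} action, with reward $1$ and costs $\bm w_t$.
\end{itemize}
The safe action gives $\radv\ge\rho$, and the first round gives equality. The Lagrangian values of the three actions are $0$, $\rho\|\lam_t\|_1$, and $1-\langle\lam_t,\bm w_t\rangle$. Thus the target is the unique maximizer whenever
\begin{equation}\label{eq:target}
\langle\lam_t,\bm w_t+\rho\one\rangle<1 .
\end{equation}

\begin{lemma}\label{lem:torun}
Let $\eta\le1/(2M)$, and let $\bm y$ be a path on $[0,\eta T]$ with load at most $1/4$. Set $\bm w_t:=(\bm y(t\eta)-\bm y((t-1)\eta))/\eta$. On the resulting three-action instance, dual gradient descent always plays the target, and $\lam_{t+1}=\bm y(t\eta)=\eta\sum_{r\le t}\bm w_r$ for all $t$.
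\end{lemma}
\begin{proof}
Suppose inductively that $\lam_t=\bm y(u_0)$, where $u_0=(t-1)\eta$. Since $|y_i(u)-y_i(u_0)|\le u-u_0$ and $|\dot y_i+\rho|\le2$,
\[
\langle\lam_t,\bm w_t+\rho\one\rangle
=\frac1\eta\int_{u_0}^{u_0+\eta}\sum_iy_i(u_0)\big(\dot y_i(u)+\rho\big)\,du
\le\frac14+\eta M<1 .
\]
By~\eqref{eq:target} the target is played, and $\lam_{t+1}=[\bm y(t\eta)]_+=\bm y(t\eta)$.
\end{proof}

\section{Omitted Proofs and Lemmas of Section~\ref{sec:upper}}\label{app:upper}

For $y\ge0$ and $s>0$, define
\[
W(y,s):=
\begin{cases}
\dfrac{1+\rho}{b}\left(\dfrac{(y+s)^p-s^p}{p}-ys^b\right) & \text{if } y\le\kappa s,\\[3mm]
\kappa\left(ys^b-\dfrac{\sigma s^p}{p}\right) & \text{if } y\ge\kappa s.
\end{cases}
\]
We write $W_y$ and $W_s$ for its partial derivatives.

\begin{lemma}\label{lem:W}
The function $W$ is well defined and continuously differentiable. For every $c\in[-\sigma,1]$,
\begin{equation}\label{eq:W}
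c\,W_y(y,s)-W_s(y,s)\le s^{b-1}y\,(c+\rho).
\end{equation}
Equality holds if $y\le\kappa s$ and $c=1$, and also if $y\ge\kappa s$ and $c=-\sigma$. Moreover,
\begin{equation}\label{eq:Wsize}
\kappa s^b[y-\sigma s]_+\le W(y,s)\le s^{b-1}y^2 .
\end{equation}
\end{lemma}
\begin{proof}
Using $\kappa b=\Delta$, the derivatives of the two expressions are
\begin{align*}
W_y&=\tfrac{1+\rho}{b}\big((y+s)^b-s^b\big), & W_s&=W_y-(1+\rho)ys^{b-1} && (y\le\kappa s),\\
W_y&=\kappa s^b, & W_s&=\Delta ys^{b-1}-\sigma\kappa s^b && (y\ge\kappa s).
\end{align*}
Equation~\eqref{eq:b} gives $\frac{1+\rho}{b}((1+\kappa)^b-1)=\kappa$. So, on the line $y=\kappa s$, both rows give $W_y=\kappa s^b$ and $W_s=-\rho\kappa s^b$. Both expressions for $W$ are homogeneous of degree $p$, so each equals $(yW_y+sW_s)/p$, and their values also agree on the line.

For $y\le\kappa s$, the right-hand side of~\eqref{eq:W} minus the left-hand side equals
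\[
(1-c)\big(W_y-ys^{b-1}\big).
\]
The second factor is concave in $y$, because $b<1$, and it vanishes at $y=0$ and at $y=\kappa s$. It is therefore nonnegative in between. For $y\ge\kappa s$, the same difference equals
\[
(c+\sigma)\,s^{b-1}(y-\kappa s)\ge0 .
\]
This proves~\eqref{eq:W} and the equality cases.

Finally, $W(0,s)=0$, and $W_y$ is nondecreasing in $y$ with $0\le W_y\le(1+\rho)s^{b-1}y$. Integrating gives $0\le W\le s^{b-1}y^2$. By convexity in $y$, the function $W$ lies above its linear piece, so $W\ge\kappa s^b(y-\sigma s/p)\ge\kappa s^b(y-\sigma s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
No multiplier increases after the last greedy round, so we may assume that all rounds before $t$ are greedy. Let $\bm y:[0,U]\to\R^M_{\ge0}$ be the path of Lemma~\ref{lem:topath}, extended by $\bm0$ to negative times. Set
\[
H:=F/\rho,\qquad s_0:=H/\sigma,\qquad s_1:=s_0k^{-1/p},\qquad s(u):=s_1+U-u .
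\]
By~\eqref{eq:W} and the bound on the load,
\[
\frac{d}{du}\sum_iW\big(y_i(u),s(u)\big)\le s(u)^{b-1}\sum_iy_i(\dot y_i+\rho)\le F\,s(u)^{b-1}.
\]
Integrate from the time at which $s=s_0$ to time $U$, at which $s=s_1$. Using~\eqref{eq:Wsize} at both ends, together with $\|\bm y\|_2\le H$, we obtain
\[
\kappa s_1^b\sum_i[\lambda_{t,i}-\sigma s_1]_+\le s_0^{b-1}H^2+\frac{Fs_0^b}{b}=s_0^bH\Big(\sigma+\frac\rho b\Big).
\]
Since $(s_0/s_1)^b=k^\theta$, $\kappa>\sigma$, and $\kappa b=\Delta$, this yields
\[
\sum_i[\lambda_{t,i}-\sigma s_1]_+\le Hk^\theta\Big(1+\frac\rho\Delta\Big)=\frac\sigma\Delta\,Hk^\theta .
\]
Any $k$ entries of $\lam_t$ sum to at most this quantity plus $k\sigma s_1=Hk^\theta$, as claimed.
\end{proof}

\section{Omitted Proofs and Lemmas of Section~\ref{sec:lower}}\label{app:lower}

In this section $s$ is a clock that runs backward at unit speed. The \emph{tent launched at $a>0$} has height
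\[
Y(a,s):=
\begin{cases}
0 & \text{if } s\ge a,\\
a-s & \text{if } \frac{a}{1+\kappa}\le s\le a \quad\text{(rising)},\\
\frac{\kappa-\sigma}{1+\kappa}\,a+\sigma s & \text{if } 0<s\le\frac{a}{1+\kappa}\quad\text{(falling)}.
\end{cases}
\]
It rises at speed $1$, with $Y\le\kappa s$, to its peak $\kappa a/(1+\kappa)$. It then falls at speed $\sigma$, with $Y\ge\kappa s$ because $\kappa>\sigma$. Its contribution to the load is
\[
\phi(a,s):=
\begin{cases}
(1+\rho)\,Y(a,s) & \text{if } a\le(1+\kappa)s,\\
-\Delta\,Y(a,s) & \text{if } a>(1+\kappa)s.
\end{cases}
\]

\begin{lemma}\label{lem:balance}
For every $s>0$, it holds that $\int_0^\infty\phi(a,s)\,a^{-p-1}\,da=0$.
\end{lemma}
\begin{proof}
The integral converges absolutely, since $\phi(a,s)$ vanishes for $a\le s$, grows linearly in $a$, and $p>1$. We have $\phi(a,s)=a\,\phi(1,s/a)$. The substitution $r=s/a$ therefore turns the integral into
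\[
s^{-b}\int_0^1r^{b-1}\phi(1,r)\,dr .
\]
A tent meets the equality cases of Lemma~\ref{lem:W}, so $r^{b-1}\phi(1,r)=-\frac{d}{dr}W(Y(1,r),r)$ on $(0,1)$, except at the peak. The last integral thus equals $\lim_{r\downarrow0}W(Y(1,r),r)-W(0,1)$. Both terms are zero, the first because $0\le W(y,r)\le\kappa yr^b$.
\end{proof}

\begin{lemma}\label{lem:cascade}
Let $A>0$, $a_j:=Aj^{-1/p}$, and $P:=\kappa A/(1+\kappa)$. For every integer $k\ge1$ and every $s\ge a_k/(1+\kappa)$,
\[
\sum_{j=1}^{k-1}\phi(a_j,s)\le8P .
\]
\end{lemma}
\begin{proof}
Let $\psi(z):=\phi(Az^{-1/p},s)$ for $z>0$. The substitution $a=Az^{-1/p}$ and Lemma~\ref{lem:balance} give $\int_0^\infty\psi=0$. Put $z_0:=\big(A/((1+\kappa)s)\big)^p$, and note that $z_0\le k$. On $(0,z_0)$, the function $\psi$ is negative and nondecreasing. On $[z_0,\infty)$, it is nonnegative, nonincreasing, and eventually zero. The terms with $j\ge k$ are nonnegative, so it suffices to bound $\sum_{j\ge1}\psi(j)$.

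The function $\psi_-:=\min\{\psi,0\}$ is nondecreasing. Bounding each tent by its peak gives $|\psi_-(z)|\le\Delta Pz^{-1/p}$. Hence
\[
\sum_{j\ge1}\psi_-(j)\le\int_1^\infty\psi_-\le\int_0^\infty\psi_-+\Delta P\,\frac pb\le\int_0^\infty\psi_-+6P ,
\]
where we used $\Delta p/b=\kappa p<6$.

For $\psi_+:=\max\{\psi,0\}$, the first term with $j\ge z_0$ is at most $(1+\rho)P\le2P$. Each later term is at most $\int_{j-1}^j\psi_+$. So $\sum_{j\ge1}\psi_+(j)\le\int_0^\infty\psi_++2P$. Adding the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
L:=\frac1{8\rho},\qquad P:=\frac{\Delta L}{16}=\frac{\Delta}{128\rho},\qquad A:=\frac{1+\kappa}{\kappa}P,\qquad a_j:=Aj^{-1/p}.
\]
By Lemma~\ref{lem:b}, $\sigma A\le4P\le\sigma L/4$. We build a path in two stages. Coordinates $k+1,\dots,M$ stay at zero throughout.

\emph{First stage.} Coordinate $k$ rises from $0$ to $L$ at speed $\rho$, and the others stay at zero. The load is at most $2\rho L=1/4$.

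\emph{Second stage.} The clock $s$ runs from $A$ down to $a_k/(1+\kappa)$. Each coordinate $j<k$ follows the tent $Y(a_j,s)$, while coordinate $k$ falls at speed $\sigma$. The latter loses at most $\sigma A\le L/4$, so it stays above $L/2$ and contributes at most $-\Delta L/2=-8P$ to the load. By Lemma~\ref{lem:cascade}, the total load is at most $0$.

At the end, every tent $j<k$ is falling, so its height is at least $\kappa s=Pk^{-1/p}$. Coordinate $k$ has height at least $L/2\ge P$. The two stages last at most $L/\rho+A\le1/\rho^2\le\eta T$. Prepend a period in which $\bm y=\bm0$, so that the total length is $\eta T$. Lemma~\ref{lem:torun} then gives an instance with $\lambda_{T+1,i}=\eta V_{T,i}\ge Pk^{\theta-1}$ for all $i\in[k]$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:other}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
\emph{Upper bound.} As before, assume that all rounds before $t$ are greedy, and let $\bm y:[0,U]\to\R^M_{\ge0}$ be the path of Lemma~\ref{lem:topath}, with $\sigma=1$. Fix $v>0$, and set $\ell(u):=v+\rho(U-u)$ and $z_i:=\min\{y_i/\ell,1\}$. Where $z_i<1$,
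\[
\frac{d}{du}\frac{z_i^2}{2}=\frac{y_i(\dot y_i+\rho z_i)}{\ell^2}\le\frac{y_i[\dot y_i+\rho]_+}{\ell^2}.
\]
Where $z_i=1$, the derivative is zero and the same upper bound holds. Summing over $i$ and integrating,
\[
\frac12\,\big|\{i:\lambda_{t,i}\ge v\}\big|\le\int_0^U\frac{F}{\ell(u)^2}\,du\le\frac{F}{\rho v}.
\]
So the $k$-th largest multiplier is at most $2F/(\rho k)$. Summing over $k$ gives the bound.

\emph{Lower bound.} Let $\beta_j=\rho$ for all $j$, $A:=1/(12\rho^2)$, and $N:=\lceil A/\eta\rceil\le T/12+1$. We define a path on $[0,N\eta]$, writing $s$ for the time left. For $0\le l<\lfloor\log_2(M+1)\rfloor$, take disjoint groups of $2^l$ coordinates. Group $l$ stays at zero until $s=A2^{-l}$, rises at speed $2\rho$ until $s=A2^{-l-1}$, and then falls at speed $\rho$. Unused coordinates stay at zero.

Only the rising group contributes to the load, and it contributes at most $2^l\cdot\rho A2^{-l}\cdot3\rho=1/4$. At the end, each coordinate of group $l$ has height $\rho A2^{-l-1}$, so each group has total height $1/(24\rho)$.

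The instance has a void action and a target action with reward $1$. In the first $T-N$ rounds the target consumes nothing, so the multipliers stay at zero. In the $r$-th of the last $N$ rounds it consumes $\bm w_r+\rho\one\in[0,3\rho]^M$, with $\bm w_r$ as in Lemma~\ref{lem:torun}. Admissibility gives $\rho T\ge2/\rho\ge6$. Each resource is therefore used at most $3\rho N\le\rho T/4+1\le\rho T-1$, and all rounds are greedy. The void action has unified costs $-\rho\one$ and plays the role of the safe action. So the proof of Lemma~\ref{lem:torun} applies to the last $N$ rounds, and $\lam_{T+1}$ is the endpoint of the path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
It suffices to study the process in which every round is greedy. The actual multipliers agree with it until the stopping rule applies, and they do not increase afterward.

Let $\Phi(\lam):=\E[\max_x\mathcal L_t(x,\lam)]$. This function is continuous and convex, with $\Phi(\bm0)\le1$ and $\Phi(\lam)\ge\rho\|\lam\|_1$. The closed convex set $K:=\{\lam\ge\bm0:\Phi(\lam)\le2\}$ thus contains $\bm0$ and lies in the $\ell_1$-ball of radius $2/\rho$. If $z:=\Phi(\lam)>2$, convexity gives $\lam/(z-1)\in K$. Hence
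\begin{equation}\label{eq:dist}
\operatorname{dist}_2(\lam,K)\le\frac{z-2}{z-1}\cdot\frac z\rho\le\frac{2(z-2)}{\rho}.
\end{equation}

Let $\bm\mu_t$ be the Euclidean projection of $\lam_t$ onto $K$. Put $d_t:=\|\lam_t-\bm\mu_t\|_2$ and $\bm\nu_t:=(\lam_t-\bm\mu_t)/d_t$, with $\bm\nu_t:=\bm0$ if $d_t=0$. Write $\E_t$ for the expectation given $\gamma_1,\dots,\gamma_{t-1}$. We have
\[
2\ge\Phi(\bm\mu_t)\ge\E_t[\mathcal L_t(x_t,\bm\mu_t)]=\Phi(\lam_t)+d_t\,\E_t\langle\bm\nu_t,\bm c_t\rangle .
\]
By~\eqref{eq:dist}, $\E_t\langle\bm\nu_t,\bm c_t\rangle\le-\rho/2$ whenever $d_t>0$. Let $\xi_t:=\langle\bm\nu_t,\bm c_t\rangle-\E_t\langle\bm\nu_t,\bm c_t\rangle$. If $d_t\ge\bar d:=2\eta M/\rho$, then
\begin{equation}\label{eq:drift}
d_{t+1}\le\|\lam_t+\eta\bm c_t-\bm\mu_t\|_2\le d_t+\eta\langle\bm\nu_t,\bm c_t\rangle+\frac{\eta^2M}{2d_t}\le d_t+\eta\Big(\xi_t-\frac\rho4\Big).
\end{equation}

Given the past, $\xi_t$ has mean zero and lies in an interval of length $2\sqrt M$. Hoeffding's lemma gives $\E_te^{a\xi_t}\le e^{a^2M/2}$, so $\E_te^{a(\xi_t-\rho/4)}\le1$ for $a=\rho/(2M)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every interval $I\subseteq[T]$ satisfies
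\[
\sum_{t\in I}\Big(\xi_t-\frac\rho4\Big)\le\frac{2M}{\rho}\ln\frac{T^2}{\delta}.
\]
On this event, fix $t\ge2$, and let $r<t$ be the last index with $d_r<\bar d$. It exists because $d_1=0$. Then $d_{r+1}\le\bar d+\eta\sqrt M$, and~\eqref{eq:drift} applies to rounds $r+1,\dots,t-1$. We conclude that
\[
d_t\le\frac{\eta M}{\rho}\Big(3+2\ln\frac{T^2}{\delta}\Big).
\]
The stated bound follows from $\|\lam_t\|_1\le2/\rho+\sqrt M\,d_t$. Since $\ln(T^2/\delta)\ge1$, we have $\eta^\star M^{3/2}(3+2\ln(T^2/\delta))\le\sqrt{M\ln(T^2/\delta)/T}$, which gives the bound $3/\rho$.

For the lower bound, take the three-action instance with $\bm w_t=(\rho,0,\dots,0)$ in every round. It is i.i.d., with $\rstoc=\rho$. By~\eqref{eq:target}, the first multiplier grows by $\eta\rho$ per round while it is below $1/(2\rho)$. It reaches that value because $\eta\rho T\ge1/\rho$.
\end{proof}

\section{Omitted Proofs and Lemmas of Section~\ref{sec:viol}}\label{app:viol}

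\begin{proof}[Proof of Corollary~\ref{cor}]
The dual update gives $[V_{T,i}]_+\le\lambda_{T+1,i}/\eta$. The first part now follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For the second part, let $\epsilon:=\eta M\le1/2$. Consider the input that always offers $\varnothing$ and three more actions, with rewards and costs $(\epsilon,\one)$, $(0,-\one)$ and $(3\epsilon/4,\bm0)$. It has $\rstoc=1$. At $\lam=\bm0$ the first of these actions is the unique maximizer, and at $\lam=\eta\one$ the second is. The algorithm alternates between them and earns $\epsilon\lceil T/2\rceil$. Always playing the third action is feasible and earns $3\epsilon T/4$. Admissibility gives $T\ge8$, so $R\ge\epsilon(T-2)/4\ge\eta MT/8$. Substituting $1/\eta\ge MT/(8R)$ into the first part completes the proof.
\end{proof}

\begin{lemma}\label{lem:ada}
If the iterates of dual AdaGrad lie in $[0,D]^M$ throughout an interval $I\subseteq[T]$, then every $\bm\mu\in[0,D]^M$ satisfies
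\[
\sum_{t\in I}\langle\bm\mu-\lam_t,\bm c_t\rangle\le M\Big(\frac{D^2}{2\zeta}+\zeta\Big)\sqrt{G_0+T}.
\]
If $m=0$, then $\lambda_{t,j}\le1/\beta_j+\zeta$ for all $t$ and $j$.
\end{lemma}
\begin{proof}
The first claim is the usual AdaGrad estimate. Dropping the coordinate index, the projected step gives
\[
(\mu-\lambda_t)c_t\le\frac{\sqrt{G_t}}{2\zeta}\Big((\lambda_t-\mu)^2-(\lambda_{t+1}-\mu)^2\Big)+\frac{\zeta c_t^2}{2\sqrt{G_t}} .
\]
As $G_t$ is nondecreasing, summation by parts bounds the sum of the first terms by $D^2\sqrt{G_T}/(2\zeta)$. The second terms sum to at most $\zeta\sqrt{G_T}$.

If $m=0$, multiplier $j$ increases only when $h_{t,j}(x_t)>\beta_j$. Comparison with $\varnothing$ gives $\lambda_{t,j}h_{t,j}(x_t)\le1$, so this requires $\lambda_{t,j}<1/\beta_j$. A single step has size at most $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
We describe the costs $\bm w_t$ of a three-action instance. Costs that are not mentioned are zero. We compute the multipliers and accumulators as if the target were always played, and we check~\eqref{eq:target} along the way. By induction, the target is then indeed always played, and the sequence can be fixed in advance. Call $z_{t,i}:=\lambda_{t,i}/\zeta$ the \emph{height} of coordinate $i$. We index $39$ coordinates by the residues modulo $39$ and keep one \emph{spare} coordinate. Let $N_0:=4^{38}\lceil G_0\rceil$ and $N_j:=4^jN_0$.

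\emph{Start-up.} For $N_*:=\lceil3\sqrt{2G_0N_0}/\rho\rceil$ rounds, coordinate $0$ has cost $\rho$. As $\rho\to0$, we have $\rho N_*\to3\sqrt{2G_0N_0}$. We may therefore fix $\rho\in(0,1/24]$, depending only on $\zeta$ and $G_0$, such that
\[
\rho^2N_*\le G_0,\qquad \rho N_*\le6\sqrt{G_0N_0},\qquad 12\rho\zeta\sqrt{N_0}<1 .
\]
The accumulator of coordinate $0$ stays in $[G_0,2G_0]$, so its final height lies in $[3\sqrt{N_0},6\sqrt{N_0}]$. The third inequality gives~\eqref{eq:target} during these rounds.

\emph{Phases.} Phase $j=0,1,\dots$ lasts $N_j$ rounds. The \emph{payer}, coordinate $j$, has cost $-1$. With $\epsilon_j:=6/\sqrt{N_j}$, the \emph{climber}, coordinate $i=j+1$, has cost
\[
w_{t,i}:=\epsilon_j\sqrt{\frac{G_{t-1,i}}{1-\epsilon_j^2}} .
\]
Then $G_{t,i}=G_{t-1,i}/(1-\epsilon_j^2)$ and $w_{t,i}=\epsilon_j\sqrt{G_{t,i}}$. The climber gains height $\epsilon_j$ per round, and $6\sqrt{N_j}=3\sqrt{N_{j+1}}$ over the phase.

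\emph{The climber's cost is at most $1/24$.} Assume this for the earlier phases, so that all earlier costs lie in $[-1,1]$. The climber of phase $j$ had cost zero in every phase $l$ with $j-38<l<j$. At the start of phase $j$, its accumulator is thus at most
\[
2G_0+\sum_{0\le l\le j-38}N_l\le2\cdot4^{-38}N_j+2\cdot4^{-38}N_j=4^{-37}N_j .
\]
During the phase it is multiplied by $(1-36/N_j)^{-N_j}\le\exp\big(36N_j/(N_j-36)\big)\le e^{37}$. So the cost is at most $6(e/4)^{37/2}<1/24$.

\emph{The target is played.} The payer starts phase $j$ at height at least $3\sqrt{N_j}$. In the $r$-th round of the phase its accumulator is at least $r$. It therefore loses at most $\sum_{r\le N_j}r^{-1/2}\le2\sqrt{N_j}$ and stays at height at least $\sqrt{N_j}$. The sum of all heights is at most the total gain so far:
\[
\|\bm z_t\|_1\le6\sqrt{N_0}+6\sum_{l\le j}\sqrt{N_l}=12\sqrt{N_j}.
\]
Consequently
\[
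\langle\bm z_t,\bm w_t+\rho\one\rangle\le-\sqrt{N_j}+\Big(\frac1{24}+\rho\Big)12\sqrt{N_j}\le0 ,
\]
which gives~\eqref{eq:target}.

\emph{The last phase.} Let $T\ge2N_*+2N_0$, and let $J$ be the largest integer with $N_*+2N_J\le T$. Then $N_*+8N_J>T$, so $N_J\ge T/16$. In phase $J$, replace the climber by the spare coordinate, with constant cost $1/24$. Its $r$-th step has height at most $r^{-1/2}$, so it gains at most $2\sqrt{N_J}$, and the previous paragraph still applies. The start-up and the phases $0,\dots,J$ take at most $N_*+2N_J\le T$ rounds. Prepend rounds with $\bm w_t=\bm0$ to reach exactly $T$.

The spare constraint has violation $N_J/24\ge T/384$. At the start of phase $J$, the payer's multiplier is at least $3\zeta\sqrt{N_J}\ge\frac34\zeta\sqrt T$.
\end{proof}

\end{document}
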